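# Composed Chebyshev Approximations for Counting Shared Symbols in Any Number of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ unknown distributions whose nonzero masses are at least $1/k$ and whose supports contain at most $K\le k$ symbols in total. We study the problem of counting symbols according to the number of supports that contain them. Examples are the union, the intersection, and the symbols lying in at least $t$ or in exactly $t$ supports. For every such count we determine, up to absolute constants, the number of samples per distribution needed for additive error $\varepsilon K$. The result is uniform in $d$. It holds for all large $K$ and all $\varepsilon$ between $1/K$ and a small absolute constant. For $K=k$ and fixed small $\varepsilon$, it shows that the intersection can be counted from $o(k)$ samples per distribution if and only if $d\le(\log k)^2e^{o(\sqrt{\log\log k})}$. The estimator combines exponentially weighted Chebyshev polynomials of many accuracies inside one polynomial on the Boolean cube. The matching lower bound applies to all estimators.

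## I. Introduction

Inferring the number of distinct symbols in a population from a small sample is a classical task in ecology, linguistics and database theory [1], [2]. Modern data often come from many populations at once. Chien and Milenkovic [3], for example, estimate the number of bacterial genera in the human gut by merging 1374 metagenomic datasets into one histogram. Merging gives access to the union of the supports, but it erases the information about which genera are common to all hosts, or to most of them.

This common part is the *core microbiome*, a central object of microbial ecology [4], [5]. It is hard to count because a genus missed in one host looks like a genus absent from that host. We ask how deeply each population must be sampled, and for how many populations the logarithmic saving known from support estimation survives.

### A. Prior Work

Earlier results fall into two groups. The first concerns one distribution with minimum mass $1/k$. Valiant and Valiant [6] showed that order $k/\log k$ samples are necessary and sufficient at fixed accuracy. Wu and Yang [7] found the dependence on the accuracy using Chebyshev polynomials and moment matching. The estimator of [3] refines theirs by retaining the exponential Poisson weight and optimizing bias and variance together. The duality between such estimators and two-prior lower bounds is developed in [8]. Hao and Li [9] determined how far one can predict the number of symbols that will appear a given number of times.

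The second group concerns several populations. Estimators of the number of shared species, and of lower bounds on it, appear in [10], [11]. The closest work is that of Raghunathan, Valiant and Zou [12]. They extend [13] to predict the growth of the *union*, with an accuracy that does not depend on the number of populations. For other joint statistics they propose an optimization procedure and evaluate it experimentally. These works do not give matching sample complexity bounds for shared symbols as the number of populations grows.

### B. Our contributions

Theorem II.3 gives one formula for every count that depends on the number of supports containing a symbol, under the assumptions stated in the abstract. The number of distributions is unrestricted. The formula therefore covers the whole passage from a logarithmic saving to no saving. For the intersection, this passage contains an intermediate regime in which the cost grows like a squared logarithm.

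The proof has three ingredients.

*Composing many accuracies.* Substituting accurate one-population estimators into a multivariate polynomial inflates the variance too much. We use a ladder of accuracies and limit the number of coordinates in which each may occur. The idea is related to search with unreliable inputs [14] and to Sherstov's robust polynomials [15]. Here the price of error $e^{-h}$ is quadratic in $h$, and the first level must depend on both the sample size and the number of populations.

*Screening widespread symbols.* For low thresholds, a second factor suppresses symbols that occur in many populations and removes all dependence on $d$. It plays the role of the damping factor in Sherstov's extension theorem [16].

*Composing least favorable priors.* We compose moment-matched measures with dual witnesses for approximate degree. Composition of dual witnesses and the dual form of Markov's inequality come from [17], [18]. Our Taylor truncation is a variant of the error correction in [17]. The new difficulty is to control the mean abundances and the statistical distance at every sample size.

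Section II states the problem and the main theorem and defines the estimators. Sections III and IV prove the upper and lower bounds. Section V works out examples. The longer proofs are in the Appendices.

## II. Problem formulation and composed polynomial estimators

Logarithms are natural, and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The relations $\lesssim,\gtrsim,\asymp$ hide such constants.

Let $D_k$ be the set of distributions on a countable alphabet whose nonzero masses are at least $1/k$. Let $P_1,\dots,P_d\in D_k$, and assume that the union of their supports has at most $K$ symbols. We observe $n$ i.i.d. samples from each $P_j$, independently over $j$. The *occupancy* of symbol $i$ is $w_i=\#\{j:P_j(i)>0\}$. For a nonconstant $f:\{0,\dots,d\}\to\{0,1\}$ with $f(0)=0$, the quantity to be estimated is
$$S_f=\sum_i f(w_i).$$
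Let $n^*$ be the least $n$ for which some estimator satisfies $\mathbb P(|\hat S-S_f|\ge\varepsilon K)\le0.1$ for all such $P_1,\dots,P_d$. The case $d=1$, $K=k$ is ordinary support estimation.

**Theorem II.1** (Theorem 2 in [7]). If $d=1$, $K=k$ and $1/k\le\varepsilon\le1/4$, then $n^*\asymp k\log^2(1/\varepsilon)/\log k$.

Call $t$ a *jump* of $f$ if $f(t)\ne f(t-1)$. We use the same term for a symmetric Boolean function, viewed as a function of the Hamming weight. Let $\deg_\gamma(F)$ be the least degree of a real polynomial within $\gamma$ of $F$ on the Boolean cube.

**Theorem II.2** (Paturi [19], de Wolf [20]). Let $F$ be a nonconstant symmetric Boolean function of $b$ bits, and let $\Gamma$ be the maximum of $t(b-t+1)$ over its jumps. For $0<\gamma\le1/3$,
$$\deg_\gamma(F)\asymp\min\big\{b,\ \sqrt\Gamma+\sqrt{b\log(1/\gamma)}\big\}.$$

The range $\gamma<2^{-b}$ follows from the cited statements by monotonicity.

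Put $\ell=\log K$ and $\beta=\log(1/\varepsilon)$. For $1\le t\le d$, define
$$r_t=\min\{t,\ d-t+1+\beta\},\qquad \Lambda_t=1+\log\frac t{r_t},\qquad x_t=\frac{\Lambda_t\sqrt{t\,r_t}}{\ell},$$
$$H_t=\begin{cases}x_t/\Lambda_t,&x_t\le1,\\[3pt] \dfrac{(1+\log x_t)^2}{\Lambda_t+\log x_t},&x_t>1.\end{cases}$$

**Theorem II.3.** There are absolute constants $K_0$ and $\varepsilon_0>0$ with the following property. For all $d\ge1$, all $f$ as above, all $K_0\le K\le k$ and all $1/K\le\varepsilon\le\varepsilon_0$,
$$n^*\asymp k\left(\frac{\beta^2}{\ell}+\max_{t\text{ a jump of }f}H_t\right).\tag{1}$$

We design the estimator under Poisson sampling. If each population supplies $\mathrm{Poi}(ak)$ samples, a symbol has independent counts $N_j\sim\mathrm{Poi}(\lambda_j)$, where
$$\lambda\in\Omega_a^d,\qquad \Omega_a=\{0\}\cup[a,\infty).$$
Its presence vector is $y=(\mathbf 1_{\{\lambda_j>0\}})_{j\le d}$, and its occupancy is $w=|y|$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The building blocks are the polynomial estimators of [3], [7].

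**Lemma II.4.** Let $L\ge1$ be an integer and $0\le a_0\le L$. Let $q(\lambda)=\sum_iq_i\lambda^i$ have degree at most $L$, with $|q|\le1$ on $[a_0,a_0+4L]$. Put $v(i)=i!\,q_i$. Then $\mathbb E\,v(\mathrm{Poi}(\lambda))=e^{-\lambda}q(\lambda)$, $|v|\le5^L$, and $|e^{-\lambda}q(\lambda)|\le1$ for all $\lambda\ge a_0$.

*Proof.* The identity is immediate. With $z=(\lambda-a_0-2L)/(2L)$, Bernstein's inequality gives $|q(\lambda)|\le|z+\sqrt{z^2-1}|^L$, taking the root of larger modulus. For $|\lambda|=L$ this is at most $5^L$, so $|v(i)|\le i!\,5^L/L^i\le5^L$ for $i\le L$. For real $\lambda>a_0+4L$ it is at most $(\lambda/L)^L\le e^\lambda$. ∎

For $h\ge\max(1,a)$, take $L=\lceil4h^2/a\rceil$, and let $q$ be the Chebyshev polynomial $T_L$ moved to $[a,a+4L]$. Then
$$|q(0)|=T_L\big(1+\tfrac a{2L}\big)\ge\cosh(0.9\sqrt{aL})\ge e^h.$$
Hence $g^{(h)}=1-v/q(0)$ satisfies
$$g^{(h)}(0)=0,\qquad |g^{(h)}|\le e^{9h^2/a},\qquad |\mathbb E\,g^{(h)}(N_j)-y_j|\le e^{-h}.\tag{2}$$

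Now let $p$ be a real multilinear polynomial in $d$ variables of degree at most $D$, and fix $\beta',\Lambda\ge1$. Choose the first level as follows.

- **(I)** If $36/\Lambda\le a\le\Lambda/36$, let $h_0=\sqrt{a\Lambda}/6$ and $g_0=g^{(h_0)}$.
- **(II)** Otherwise, if $a\ge1$, let $h_0=a$ and $g_0(i)=\mathbf 1_{\{i>0\}}$.
- **(III)** Otherwise, let $h_0=1$ and $g_0=g^{(1)}$.

In each case $g_0$ satisfies (2) with $h=h_0$, and
$$h_0\ge\max\big\{1,\ a,\ \tfrac17\sqrt{a(a+\Lambda)}\big\}.\tag{3}$$
For $m\ge1$, put $h_m=2^mh_0$ and $g_m=g^{(h_m)}$. For $m\ge0$, put
$$D_m=\left\lfloor\frac{20De^{-h_m/4}+4\beta'}{h_m}\right\rfloor.$$
Applying each $g_m$ coordinatewise, expand
$$p\Big(g_0(N)+\sum_{m\ge0}u_m\big(g_{m+1}(N)-g_m(N)\big)\Big)\tag{4}$$
in the formal variables $u_m$. Delete every monomial whose degree in some $u_m$ exceeds $D_m$, and then set all $u_m=1$. Call the result $G_p(N)$. It is a finite sum, since $D_m=0$ for large $m$.

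## III. Estimator analysis

The following bound on the bias and variance is proved in Appendix A.

**Proposition III.1.** Suppose $|p|\le1$ on $\{0,1\}^d$. Take $\Lambda=1$ or, if $p$ is symmetric and $1\le D\le d$, take $\Lambda=1+\log(d/D)$. For every $\lambda\in\Omega_a^d$,
$$|\mathbb E\,G_p(N)-p(y)|\le10e^{-\beta'},\qquad \|G_p(N)\|_2\le\exp\Big(\frac Ca\big(\beta'^2+De^{-c\sqrt{a(a+\Lambda)}}\big)\Big).$$

*Remark III.1.* The map $p\mapsto G_p$ is linear, and every $g_m$ vanishes at zero. Thus for $\Lambda=1$ the proposition applies to any $p$ of degree at most $D$, with both bounds multiplied by $\max\{|p(z)|:z\in\{0,1\}^d,\ z\le y\}$.

### A. Screening widespread symbols

When all jumps are much smaller than $d$, we use a polynomial that is exact at small occupancies but grows at large ones. The next lemma, proved in Appendix B, cancels that growth.

**Lemma III.2.** Let $D\ge8t$ be a multiple of $8$. Put $M(w)=1$ for $w\le D$, and $M(w)=\min\{3^w,(2ew/D)^D\}$ for $w>D$. For every $a>0$ there is a function $U$ of the counts such that, for all $\lambda\in\Omega_a^d$:

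1. $0\le\mathbb EU\le1$, and $\mathbb EU=1$ if $w<t$.
2. $M(w)\,\mathbb EU\le e^{-D}$ if $w>D$.
3. $M(w)\|U\|_2\le\exp(CDe^{-a}/a)$.

### B. The upper bound in Theorem II.3

Let $t^*$ be the largest jump. We always have $H_t\le1+\log_+x_t\lesssim1+\log t$ and $\beta^2/\ell\le\ell$. If $t\ge K^4$, then $x_t\ge t^{1/4}$, so $H_t\asymp\log t$. Therefore
$$\text{the right side of (1) is }\asymp k\log(t^*K)\quad\text{if }\varepsilon\le K^{-1/4}\text{ or }t^*\ge K^4.\tag{5}$$

In these cases, apply $f$ to the observed occupancies. For each symbol $i$, fix $\min(w_i,t^*)$ populations containing it. If $n\ge k\log(10t^*K)$, all these occurrences are observed with probability at least $0.9$, and the answer is exact.

We may now assume $\varepsilon>K^{-1/4}$ and $t^*<K^4$. Let $\beta'=\beta+6$ and
$$a=A\big(\beta^2/\ell+\max_tH_t\big),$$
where the maximum is over jumps and $A$ is a large constant. Write $f=f_1+f_2$, with $f_1(w)=f(\min(w,\lfloor d/2\rfloor))$. A part that vanishes identically is ignored.

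*High jumps.* One of $\pm f_2$ is Boolean. Let $t>d/2$ be its smallest jump. By Theorem II.2 and symmetrization, $f_2(|y|)$ is within $e^{-\beta'}$ of a symmetric multilinear polynomial $p$ of degree at most $D=\min\{d,\lceil C\sqrt{tr_t}\rceil\}$. Here $1+\log(d/D)\gtrsim\Lambda_t$. Apply Proposition III.1 to $p/2$. The estimator $G_p$ has bias at most $21e^{-\beta'}$ and $L^2$ norm at most
$$2\exp\Big(\frac Ca\big(\beta^2+\sqrt{tr_t}\,e^{-c\sqrt{a(a+\Lambda_t)}}\big)\Big).\tag{6}$$

*Low jumps.* Let $t\le d/2$ be the largest jump of $f_1$. Then $r_t=t$ and $\Lambda_t=1$. The function $\varphi=f_1-f(t)$ is bounded by one and vanishes for $w\ge t$.

Put $D=8\lceil t+\beta'\rceil$. Let $p$ consist of the monomials of degree at most $D$ in the multilinear expansion of $\varphi(|y|)$. A monomial of degree $i$ has coefficient at most $2^i$ in absolute value. Thus $p(y)=\varphi(w)$ for $w\le D$, and $|p|\le M(w)$ on the subcube below $y$.

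Use $f(t)+G_p(N)U(N')$, where $N'$ comes from an independent second sample and $\Lambda=1$. By Remark III.1 and Lemma III.2, the bias is at most $10e^{-\beta'}$ for $w\le D$. For $w>D$ it is at most $11M(w)\mathbb EU\le11e^{-\beta'}$. The $L^2$ norm is again bounded by (6).

*The variance.* We claim that the exponent in (6) is at most $\ell/8$ for large $A$. First, $\beta^2/a\le\ell/A$. If $x_t\le1$, then also $\sqrt{tr_t}/a\le\ell/A$.

If $x_t>1$, then $H_t\ge1/\Lambda_t$, so $\sqrt{tr_t}/a\le x_t\ell/A$. With $z=1+\log x_t$ we have $H_t\ge z^2/(\Lambda_t+z)$. This gives $H_t(H_t+\Lambda_t)\ge\frac34z^2$. For large $A$, the exponential factor inside (6) is therefore at most $1/x_t$, and the claim follows.

Adding the two parts gives a function $G$ of the counts with $|\mathbb EG-f(w)|\le\varepsilon/4$ and $\|G\|_2\le4K^{1/8}$ for every $\lambda$. In particular, $|G(0)|\le\varepsilon/4$. Let $\hat S$ be the sum of $G-G(0)$ over the observed symbols. Its bias is at most $\varepsilon K/2$, and its variance is at most $16K^{5/4}$. By Chebyshev's inequality, it fails with probability $O(K^{-1/4})$.

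*Fixed sample size.* Since $d$ is unrestricted, removing Poissonization needs one further step. Reserve one draw from each population. A symbol that is the reserved draw in at least $t^*$ populations has the known contribution $f(t^*)$, so we count it directly.

By a Chernoff bound, with probability at least $1-Ke^{-k^5/8}$ this handles every symbol of occupancy above $k^6$. The remaining symbols then lie in at most $k^7$ populations. Apply $\hat S$ to those symbols using fresh samples, with the total Poisson sample size in each population capped at $\lceil4ak\rceil$. Since $ak\ge k/\log k$, the cap affects a relevant population with probability at most $k^7e^{-ck/\log k}$. For large $K_0$, the total failure probability is below $0.1$. Hence $n^*\lesssim ak$. ∎

## IV. Optimality of the estimator

For a signed measure $\psi$ on a power of $\Omega_a$, let $\|\psi\|$ be its total variation norm, and put
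$$\mathsf m(\psi)=\max_j\frac1a\int\lambda_j\,d|\psi|,\qquad \mathcal P\psi=\int\bigotimes_j\mathrm{Poi}(\lambda_j)\,d\psi.$$
The map $\mathcal P$ is a contraction and preserves tensor products. We abbreviate $\int f(|y|)\,d\psi$ to $\int f\,d\psi$.

By (5) and monotonicity in $\varepsilon$, it suffices to prove the lower bound for $\varepsilon\ge K^{-1/4}$. We assume this from now on. The first lemma adapts the two-prior argument of [7].

**Lemma IV.1.** Let $\psi$ be a signed measure on $\Omega_a^d$ of total mass zero, under which all coordinates outside a fixed set of size $d'$ vanish. Suppose
$$\|\psi\|\le1,\qquad\mathsf m(\psi)\le1,\qquad\Big|\int f\,d\psi\Big|\ge40\varepsilon,\qquad\|\mathcal P\psi\|\le1/K.$$
Suppose also that one of the following holds.

(i) $d'\le2K^4$, $a\ge K^{-1/2}$, and all coordinates are at most $a\sqrt K$.

(ii) $d'\ge K^4$, $a=\frac12\log d'$, and all coordinates lie in $\{0,a\}$.

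Then $n^*\ge ak/4$.

*Proof.* Let $Q_\pm=\psi^\pm+(1-\|\psi\|/2)\delta_0$. Draw the intensity vectors of $K'=\lfloor K/8\rfloor$ symbols independently from $Q_+$, or from $Q_-$. Add one symbol of intensity $ak/2$ in every population, and observe Poisson counts. The two laws of the data are at total variation distance at most $K'\|\mathcal P\psi\|/2\le1/16$.

Every population has total intensity at most $ak$ with probability $1-o(1)$ as $K\to\infty$. This is automatic under (ii). Under (i), a Chernoff bound shows that it fails with probability at most $d'e^{-c\sqrt K}$. On this event, normalizing the intensities gives admissible distributions $P_j\in D_k$.

Given the total counts, the observations in random order are i.i.d. from these distributions. Each of the $d'$ active populations supplies at least $ak/4$ observations, except with total probability $d'e^{-ak/16}=o(1)$. The other populations are known point masses.

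The means of $S_f$ under the two priors differ by at least $40\varepsilon K'\ge4\varepsilon K$. Its variances are at most $K=o(\varepsilon^2K^2)$. If $n^*\le ak/4$, the estimator would thus distinguish the priors with both error probabilities at most $0.1+o(1)$. This contradicts the total variation bound. ∎

### A. Hiding absences

The next two lemmas are proved in Appendix C. The first imitates an absent symbol by a signed mixture of present ones. The second hides one absence in a block of populations.

**Lemma IV.2.** Let $J$ be a positive integer with $h=32\sqrt{aJ}\le J$, and put $B=\cosh h$. There is a signed measure $\nu$ on $[a,J]$, of total mass one, with
$$\|\nu\|\le B,\qquad\mathsf m(\nu)\le21B/h^2,\qquad\|\mathcal P(\delta_0-\nu)\|\le e^{-J}.$$

**Lemma IV.3.** Let $0<\delta<1$, and let $m\ge1$ be an integer. In the setting of Lemma IV.2, suppose that $h\ge\delta/8$, $\sinh h\le\delta\sqrt m/2$ and $J\ge2\log(4m)$. Then there are probability measures $\mu_0,\mu_1$ and a signed measure $\zeta$ on $(\Omega_a\cap[0,J])^m$ with these properties.

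1. Under $\mu_i$, exactly $i$ coordinates vanish.
2. $\|\zeta\|\le\delta$, and $\mathsf m(\mu_0),\mathsf m(\mu_1),\mathsf m(\zeta)$ are bounded in terms of $\delta$ alone.
3. The measure $\Delta=\mu_1-\mu_0+\zeta$ has total mass zero, and $\|\mathcal P\Delta\|\le e^{-T}$, where $T=\frac14J\sqrt{\delta m}\,e^{-h/2}$.

### B. The lower bound in Theorem II.3

**Step 1: a very large jump.** Suppose $t=t^*\ge K^4$, and put $a=\frac12\log t$. On $t$ coordinates, compare the vector $(a,\dots,a)$ with the same vector after a uniformly chosen coordinate is set to zero. Let $\psi$ be half the difference of these two laws.

The likelihood ratio of the counts is $Z/\sqrt t$, where $Z\sim\mathrm{Bin}(t,t^{-1/2})$ is the number of zero counts under the first law. Hence $\|\mathcal P\psi\|\le t^{-1/4}\le1/K$, while $|\int f\,d\psi|=1/2$. Lemma IV.1(ii) and (5) prove the theorem in this case.

In the remaining steps, all jumps are below $K^4$. Fix a jump $t$, and drop the subscript from $r,\Lambda,x,H$.

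**Step 2: the term $\beta^2/\ell$.** Apply Lemma IV.2 with $J=\lceil\ell\rceil$ and $h=\beta/2$, so that $a\asymp\beta^2/\ell$. Take
$$\psi=\frac{\delta_0-\nu}{2B}\otimes\delta_a^{\otimes(t-1)}\otimes\delta_0^{\otimes(d-t)}.$$
Then $|\int f\,d\psi|=1/(2B)\ge\sqrt\varepsilon/2$. For small $\varepsilon_0$, Lemma IV.1(i) applies and gives $n^*\gtrsim k\beta^2/\ell$.

**Step 3: a dual witness.** Put $s=d-t+1$, and choose
$$(b,\gamma)=\begin{cases}(\min(t,s),\ 1/3),&s\ge\beta,\\ (\min(t,\lfloor\beta/2\rfloor),\ 3^{-b}),&s<\beta.\end{cases}$$
In both cases $r/6\le b\le r$ and $\gamma\ge\max(3^{-b},\varepsilon^{0.55})$.

Let $s'=\min(s,\lceil b/2\rceil)$ and $d'=t+s'-1\le\min(d,2t)$. The function $F(z)=f(d'-|z|)$ on $\{0,1\}^b$ has a jump at $s'$. In the first case, $s'=\lceil b/2\rceil$. Theorem II.2 therefore gives $\deg_\gamma(F)\ge\alpha b$ in both cases, for an absolute $\alpha\in(0,1]$.

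By linear programming duality, there is $\Psi:\{0,1\}^b\to\mathbb R$ such that
$$\sum_z|\Psi(z)|=1,\qquad\sum_z\Psi(z)F(z)\ge\gamma,\qquad\sum_z\Psi(z)q(z)=0\ \text{ if }\deg q<\alpha b.\tag{7}$$

**Step 4: the case $\log x>A'\Lambda$.** Here $A'\ge4$ is a large constant. We have $r/\ell\ge xe^{-2\Lambda}\ge\sqrt x$. Thus $\beta\le\ell\le r/2$, which forces $s\ge\beta$. Consequently $\gamma=1/3$, $b\ge\ell\sqrt x/2$ and $d'-b\ge b/2-1$.

Put $a=\frac12\log(b/\ell)$ and $\rho=e^{-a}$. Let $\psi$ be the sum over $z$ of $\Psi(z)$ times the uniform law on the vectors in $\{0,a\}^{d'}$ with exactly $|z|$ zeros. Then $\|\psi\|\le1$, $\mathsf m(\psi)\le1$ and $\int f\,d\psi\ge1/3$.

The number of nonzero counts is a sufficient statistic for these laws. So $\|\mathcal P\psi\|$ is the sum of the absolute values of the coefficients of the polynomial $u\mapsto Q(\rho+(1-\rho)u)$, where
$$Q(v)=v^{d'-b}Q_0(v),\qquad Q_0(v)=\sum_z\Psi(z)v^{b-|z|}.$$

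Let $|u|=1$ and $v=\rho+(1-\rho)u$. Then $1-|v|^2\ge\rho|1-v|^2$. By (7), $Q_0$ has a zero of order at least $\alpha b$ at $1$, and it is bounded by $2^b$ on the disc of radius one around $1$.

If $|1-v|\le4^{-1/\alpha}$, the Schwarz lemma gives $|Q(v)|\le2^{-b}$. Otherwise $|Q(v)|\le|v|^{d'-b}\le e^{-c\rho b}$. By Parseval's identity,
$$\|\mathcal P\psi\|\le\sqrt{d'+1}\,e^{-c\rho b}\le K^3e^{-c\ell\sqrt{b/\ell}}\le1/K$$
once $A'$ is large. Lemma IV.1(i) gives $n^*\gtrsim k(1+\log x)\ge kH$.

**Step 5: the case $\log x\le A'\Lambda$.** Let $R=24^{2/\alpha}$ and $\delta=1/(R+1)$. For a large constant $A$, set
$$m=\lfloor t/b\rfloor,\qquad h=\frac\delta8\min\{1+\log_+x,\ \Lambda\},\qquad J=\Big\lceil\frac{A\Lambda}{\min(1,x)}\Big\rceil,\qquad a=\frac{h^2}{1024J}.$$
In the present case $a\gtrsim H$. Also $J\lesssim\ell$ and $a\gtrsim1/\ell$, so condition (i) of Lemma IV.1 will hold.

Since $t/(2r)\le m\le6t/r$, we have $e^\Lambda\le2em$ and $4m\le e^{4\Lambda}$. In particular, $\sinh h\le\frac\delta2\sinh\frac\Lambda4\le\delta\sqrt m/2$, and Lemma IV.3 applies. Moreover,
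$$e^{h/2}\le2\min\{\sqrt m,\ \max(1,x)\},\qquad b\sqrt m\ge\sqrt{tr}/4.$$
It follows that
$$T\ge cA,\qquad bT\ge cA\ell,\tag{8}$$
with $c$ independent of $A$.

Form $b$ blocks of $m$ coordinates. Fix $d'-bm$ further coordinates at $a$ and the remaining ones at zero. For $u\in\mathbb C$, define
$$\psi(u)=\sum_z\Psi(z)\bigotimes_{l=1}^b\big(\mu_0+z_l(\mu_1-\mu_0+u\zeta)\big).$$
At $u=0$, the term indexed by $z$ has occupancy $d'-|z|$. Hence $\int f\,d\psi(0)\ge\gamma$.

Let $\psi^*$ be the Taylor polynomial of $\psi(u)$ at $u=1$ of degree $\lfloor\alpha b/2\rfloor$, evaluated at $u=0$. On the circle $|u-1|=R$ we have $\|u\zeta\|\le1$. So $\|\psi(u)\|\le2^b$ and $\mathsf m(\psi(u))\le C2^b$ there. Cauchy's estimates give
$$\|\psi^*-\psi(0)\|\le2\cdot2^bR^{-\alpha b/2}=2\cdot12^{-b}\le\gamma/2,$$
and likewise $\mathsf m(\psi^*-\psi(0))\le C$. Thus $\|\psi^*\|\le2$, $\mathsf m(\psi^*)\le C$ and $\int f\,d\psi^*\ge\gamma/2$.

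To bound $\mathcal P\psi^*$, write $\mu_1-\mu_0+u\zeta=\Delta+(u-1)\zeta$. Expand $\psi(u)$ into at most $3^b$ tensor products of $\mu_0$, $\Delta$ and $(u-1)\zeta$, each with coefficient at most one in absolute value. By (7), a nonzero term has at least $\alpha b$ factors other than $\mu_0$.

Every term retained in $\psi^*$ therefore has at least $\alpha b/2$ factors $\Delta$. So $\psi^*$ has total mass zero, and by (8),
$$\|\mathcal P\psi^*\|\le3^be^{-\alpha bT/2}\le1/K$$
for large $A$. Divide $\psi^*$ by an absolute constant. Since $\gamma\ge\varepsilon^{0.55}$, Lemma IV.1 applies when $\varepsilon_0$ is small, and $n^*\gtrsim kH$.

The jump $t$ was arbitrary, so this completes the proof of Theorem II.3. ∎

## V. Examples

Take $K=k\to\infty$, fix $\varepsilon\le\varepsilon_0$, and let $d$ depend arbitrarily on $k$. In this section, constants may depend on $\varepsilon$.

*Low and majority thresholds.* For $t\le(d+1)/2$ we have $r_t=t$ and $\Lambda_t=1$. Counting the symbols present in at least $t$ populations therefore has sample complexity
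$$n^*\asymp k\log\Big(1+\frac t{\log k}\Big),$$
whatever the value of $d$. A core defined by majority presence can be counted from $o(k)$ samples per host exactly when $d=o(\log k)$.

*The intersection.* Here $t=d$, $r_d\asymp1$ and $\Lambda_d\asymp\log(ed)$. With $x=\sqrt d\,\log(ed)/\log k$, formula (1) becomes
$$n^*\asymp\begin{cases}\dfrac{k\sqrt d}{\log k},&x\le1,\\[8pt]\dfrac{k\log^2(ex)}{\log(ed)},&x>1.\end{cases}$$

The first line is always $o(k)$. In the second line, $d\to\infty$ and $\log(ex)=\frac12\log(d/\log^2k)+O(\log\log d)$. That line is $o(k)$ exactly when $\log_+(d/\log^2k)=o(\sqrt{\log d})$, which forces $\log d\asymp\log\log k$. Consequently,
$$n^*=o(k)\quad\Longleftrightarrow\quad\log_+\frac d{\log^2k}=o\big(\sqrt{\log\log k}\big).$$

For $d\asymp\log^2k$, the sample complexity is of order $k(\log\log\log k)^2/\log\log k$. For $d\ge(\log k)^{2+\eta}$ with fixed $\eta>0$, it is of order $k\log d$. By Markov's inequality, counting the symbols observed in every population attains this last order.

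We have not optimized the constants or tested the estimator on data. The theorem does not cover set expressions that treat the populations asymmetrically.

## Appendix A. Proof of Proposition III.1

### A. Growth near the cube

Let a polynomial $p$ of total degree at most $D$ be bounded by one on $[0,1]^d$. This includes the multilinear $p$ of the proposition. For $y\in\{0,1\}^d$ and $\xi\in\mathbb C^d$ with $\|\xi\|_\infty\le\eta$, we claim that
$$|p(y+\xi)|\le\exp(2D\operatorname{arsinh}\sqrt\eta)\le e^{2D\sqrt\eta}.\tag{9}$$

By reflection, assume $y=0$. Write $\xi_j=\sin^2\theta_j$, so that $|\operatorname{Im}\theta_j|\le\operatorname{arsinh}\sqrt\eta$. The function
$$z\mapsto p\big(\sin^2(\operatorname{Re}\theta+z\operatorname{Im}\theta)\big)$$
is entire of exponential type at most $2D\operatorname{arsinh}\sqrt\eta$ and is bounded by one on the real line. The Phragmén–Lindelöf bound at $z=\mathrm i$ gives (9).

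Now let $p$ be multilinear. Let $Y$ have independent complex coordinates with $|\mathbb EY_j-y_j|\le\eta$ and $\operatorname{Var}Y_j\le\rho$. By orthogonality,
$$\mathbb E|p(Y)|^2\le\sum_{I\subseteq[d]}|\partial_Ip(\mathbb EY)|^2\rho^{|I|}.\tag{10}$$
The right side is the second moment obtained by adding independent random signs of size $\sqrt\rho$ to $\mathbb EY$. Thus (9) gives
$$\log\|p(Y)\|_2\le2D\operatorname{arsinh}\sqrt{\eta+\sqrt\rho}.\tag{11}$$

For symmetric $p$ we also have
$$\log\|p(Y)\|_2\le CD\big(\sqrt\eta+(\rho D/d)^{1/3}\big).\tag{12}$$
To prove this, let $|I|=i\ge1$. Suppose that at least half of the coordinates of $y$ outside $I$ are zero; otherwise reflect all coordinates. Set these coordinates, and those in $I$, equal to a variable $u$. Set the others to one.

There are $d_1\ge\max(i,d/2)$ variable coordinates. By symmetry, the coefficient of $u^i$ is $\binom{d_1}i\partial_Ip(y)$. By (9) on the circle $|u|=(i/D)^2$, its absolute value is at most $(eD/i)^{2i}$. Since $\binom{d_1}i\ge(d/(2i))^i$, we obtain
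$$|\partial_Ip(y)|\le\kappa^i/i!,\qquad\kappa=15D^2/d.$$
Taylor expansion at $y$ then gives
$$|\partial_Ip(\mathbb EY)|\le\frac{\kappa^i}{i!}\sum_{j\ge0}\frac{(d\kappa\eta)^j}{j!^2}\le\frac{\kappa^i}{i!}e^{2\sqrt{d\kappa\eta}},$$
also for $I=\varnothing$. Insert this into (10) and use $\sum_iX^i/i!^3\le e^{3X^{1/3}}$ with $X=d\rho\kappa^2$. This proves (12).

### B. The bias

Let $\gamma_m=\mathbb E\,g_m(N)$, so that $\|\gamma_m-y\|_\infty\le e^{-h_m}$. Choose $M$ so large that $D_m=0$ for $m\ge M$, and put
$$P(u)=p\Big(\gamma_0+\sum_{m<M}u_m(\gamma_{m+1}-\gamma_m)\Big).$$
Let $\Pi_m$ denote truncation to degree $D_m$ in $u_m$. By multilinearity and independence, $\mathbb EG_p=(\Pi_0\cdots\Pi_{M-1}P)(\mathbf 1)$. Telescoping gives
$$p(\gamma_M)-\mathbb EG_p=\sum_{m<M}\big((\mathrm{Id}-\Pi_m)\Pi_{m+1}\cdots\Pi_{M-1}P\big)(\mathbf 1).$$

In term $m$, fix $u_i=1$ for $i<m$, and let $|u_i|\le e^{h_i/2}$ for $i\ge m$. The argument of $p$ is then within
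$$e^{-h_m}+2\sum_{i\ge m}e^{-h_i/2}\le5e^{-h_m/2}$$
of $y$. By (9), $|P|\le\exp(5De^{-h_m/4})$ there.

Since $\prod_i(1-e^{-h_i/2})^{-1}\le5$, Cauchy's estimates bound term $m$ by
$$5\exp\big(5De^{-h_m/4}-(D_m+1)h_m/2\big)\le5e^{-\beta'}e^{-h_m/4}.$$
Finally, $\sum_me^{-h_m/4}\le2$ and $p(\gamma_M)\to p(y)$ as $M\to\infty$. The bias bound follows.

### C. The second moment

Apply Cauchy's formula to (4) on the small circles $|u_m|=\varrho_m=\frac14e^{-37h_m^2/a}$. Let $Y(u)$ denote the argument of $p$ in (4). Minkowski's inequality gives
$$\|G_p\|_2\le\prod_m(2/\varrho_m)^{D_m}\ \sup_u\|p(Y(u))\|_2.$$

The logarithm of the product is at most $40a^{-1}\sum_mD_mh_m^2$. From $\lfloor s+s'\rfloor\le\lfloor2s\rfloor+\lfloor2s'\rfloor$ for $s,s'\ge0$, we get
$$\sum_mD_mh_m^2\le40D\sum_mh_me^{-h_m/4}+8\beta'\sum_{h_m\le8\beta'}h_m\lesssim De^{-h_0/8}+\beta'^2.$$

By (2) and (3), $\|Y(u)-g_0(N)\|_\infty\le\frac12\sum_me^{-h_m}\le e^{-h_0}$. So we may take $\eta=2e^{-h_0}$ in (11) and (12). We treat the three choices of the first level separately.

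- In case (I), $p$ is symmetric and $D/d=e^{1-\Lambda}$. Take $\rho=4e^{18h_0^2/a}=4e^{\Lambda/2}$. Since $\Lambda\ge36h_0$, the bound (12) is at most $CDe^{-h_0/2}$.
- In case (II), take $\rho=4e^{-a}$. Then (11) is at most $4De^{-h_0/4}$.
- In case (III), take $\rho=4e^{18/a}$. Then (11) is at most $CD/a$, and $h_0=1$.

Since $a\le h_0$, each bound is at most $CDe^{-h_0/8}/a$. Together with (3), this completes the proof. ∎

## Appendix B. Proof of Lemma III.2

If $a\ge20$, let $U$ be the indicator that fewer than $t$ counts are nonzero. For $w>D$ we have $\mathbb EU\le2^we^{-aw/2}\le e^{-9w}$. All three claims follow from $M(w)\le3^w$.

Now let $a<20$. We use the Fejér polynomial
$$\Phi_{L,R}(\lambda)=\frac{R\,\big(1-T_L(1-2\lambda/R)\big)}{2L^2\lambda}.\tag{13}$$
It has degree $L-1$ and equals one at zero. On $[0,R]$ it lies between zero and $\min\{1,R/(L^2\lambda)\}$.

Apply Lemma II.4, with degree bound $8L$ and $a_0=0$, to $\Phi_{L,32L}^8$ and to $(L\lambda\Phi_{L,32L}/32)^8$. We obtain a function $v$ with $|v|\le5^{8L}$ and $v(i)=0$ for $i>8L$. Its Poisson mean $V$ satisfies
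$$V(0)=1,\qquad0\le V(\lambda)\le\min\{1,(32/(L\lambda))^8\}\quad(\lambda>0).$$

Choose a large integer constant $C_1$, then a large constant $C_2$, and let $L=\lceil C_2/a\rceil$. Assign the populations independently and uniformly to $C_1D$ groups. Let $\tilde N_g$ and $\tilde\lambda_g$ be the total count and intensity of group $g$.

Let $\tilde U$ be the multilinear extension of $\mathbf 1_{\{|z|<t\}}$ evaluated at $z_g=1-v(\tilde N_g)$. Define $U$ as the average of $\tilde U$ over assignments. By Jensen's inequality, it suffices to prove the claims for $\tilde U$.

Given the assignment, $\mathbb E\tilde U$ is the probability of fewer than $t$ successes in independent trials with success probabilities $1-V(\tilde\lambda_g)$. This proves claim 1.

Let $w>D$. Call a group *heavy* if it contains more than $w/(2C_1D)$ of the $w$ occupied populations. The other groups together contain at most $w/2$ of them. If fewer than $D/4$ groups are heavy, some set of $D/4$ groups contains at least $w/2$ occupied populations. For large $C_1$, this bad event has probability at most
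$$\binom{C_1D}{D/4}2^w(4C_1)^{-w/2}\le e^{-9w}.$$

Outside the bad event, fix $D/4$ heavy groups. Each has intensity at least $aw/(2C_1D)$. Fewer than $t$ successes require at least $D/8$ failures among them. Hence, for large $C_2$,
$$\mathbb E\tilde U\le e^{-9w}+2^{D/4}\Big(\frac{64C_1D}{Law}\Big)^D\le\frac{e^{-D}}{M(w)}.$$
This is claim 2.

We always have $|\tilde U|\le(1+2\cdot5^{8L})^{C_1D}\le e^{CD/a}$, which proves claim 3 for $w\le D$. Also, $\tilde U=0$ as soon as $t$ groups have counts above $8L$. Use $\mathbb P(\mathrm{Poi}(\lambda)\le8L)\le2^{8L}e^{-\lambda/2}$ and the same union bound. For $w>D$, this gives
$$\mathbb P(\tilde U\ne0)\le e^{CD/a}e^{-aw/(32C_1)}.$$
Finally,
$$M(w)e^{-aw/(64C_1)}\le(128C_1/a)^D\le e^{CD/a}.$$
Since $a<20$, claim 3 follows. ∎

## Appendix C. Proofs of Lemmas IV.2 and IV.3

### A. Proof of Lemma IV.2

Put $R=J/50$. The assumption $h\le J$ gives $a\le R/4$. Let $\xi_0,\dots,\xi_{2J}$ be the extremal points of the Chebyshev polynomial of degree $2J$ on $[a,R]$. Lagrange interpolation gives numbers $c_i$ with $q(0)=\sum_ic_iq(\xi_i)$ whenever $\deg q\le2J$. Their signs alternate, so
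$$\sum_i|c_i|=T_{2J}\Big(\frac{R+a}{R-a}\Big)=\cosh\big(4J\operatorname{artanh}\sqrt{a/R}\big)\le\cosh(32\sqrt{aJ})=B.$$

With $\Phi$ as in (13), let $\nu=\sum_ic_i\Phi_{J,R}(\xi_i)\delta_{\xi_i}$. Then $\int q\,d\nu=q(0)$ for $\deg q\le J$. In particular, $\nu$ has total mass one. Also $\|\nu\|\le B$ and $\mathsf m(\nu)\le BR/(aJ^2)\le21B/h^2$.

Expand each Poisson probability in powers of $\lambda$. The measure $\delta_0-\nu$ annihilates all powers up to $J$, so
$$\|\mathcal P(\delta_0-\nu)\|\le(1+B)\sum_{i>J}\frac{(2R)^i}{i!}\le2e^J\sum_{i>J}e^{-2i}\le e^{-J}.$$
This proves the lemma. ∎

### B. Proof of Lemma IV.3

Let $\theta=\delta_0-\nu$, and define
$$\pi=\frac{|\nu|+(B-\|\nu\|)\delta_a}{B},\qquad\pi_u=\pi+\frac uB\theta\quad(0\le u\le1).$$
These are probability measures. We have $\mathsf m(\pi)\le1+21/h^2$ and $\mathsf m(\pi_u)\le2\mathsf m(\pi)$.

For a signed measure $\chi$ on $\Omega_a$, put
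$$\sigma(\chi)=\frac1m\sum_{j=1}^m\pi^{\otimes(j-1)}\otimes\chi\otimes\pi^{\otimes(m-j)}.$$
Take $\mu_0=\pi^{\otimes m}$ and $\mu_1=\sigma(\delta_0)$. Property 1 is immediate.

Let $L=\lfloor\sqrt{\delta m/(4B)}\rfloor$. Markov's inequality states that $|q'(0)|\le2L^2\max_{[0,1]}|q|$ for $\deg q\le L$. By the Hahn–Banach theorem, there is a signed measure $\tau$ on $[0,1]$ with $\|\tau\|\le2L^2$ and $q'(0)=\int q\,d\tau$ for all such $q$. If $L=0$, take $\tau=0$. Define
$$\zeta=\big(\mu_0-\sigma(\nu)\big)-\frac Bm\int\pi_u^{\otimes m}\,d\tau(u).$$

The density $\phi=d\nu/d\pi$ has mean one and is bounded by $B$. The first part of $\zeta$ has density $m^{-1}\sum_j(1-\phi(\lambda_j))$ with respect to $\mu_0$. Its norm is therefore at most
$$\sqrt{(B^2-1)/m}=\frac{\sinh h}{\sqrt m}\le\delta/2.$$
Separating one coordinate from the others bounds its $\mathsf m$-value by $((B+1)/m+\delta/2)\,\mathsf m(\pi)\le4\mathsf m(\pi)$.

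The second part has norm at most $2BL^2/m\le\delta/2$, and $\mathsf m$-value at most $\delta\,\mathsf m(\pi)$. Since $h\ge\delta/8$, property 2 follows.

Finally,
$$\Delta=\frac Bm\left(\frac{d}{du}\pi_u^{\otimes m}\Big|_{u=0}-\int\pi_u^{\otimes m}\,d\tau(u)\right).$$
The functional in parentheses annihilates $u^i$ for $0\le i\le L$, so $\Delta$ has total mass zero. On any other power of $u$, its absolute value is at most $1+2L^2$.

The coefficient of $u^i$ in $\mathcal P\pi_u^{\otimes m}$ has norm at most $(me^{-J}/B)^i$. Using $2BL^2/m\le1$ and $me^{-J}\le e^{-J/2}/4$, we obtain
$$\|\mathcal P\Delta\|\le2\sum_{i>L}(me^{-J})^i\le e^{-J(L+1)/2}.$$
Since $L+1\ge\frac12\sqrt{\delta m}\,e^{-h/2}$, property 3 follows. ∎
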